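# An Elementary Convergence Proof for Equilibrium Asset Pricing Under Heterogeneous Information and Short-Sale Constraints

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the existence, uniqueness and convergence theorems of Tong, Hu and Hu for a mean–variance market with heterogeneous beliefs. Covariance matrices are positive definite, each holding is confined to a closed interval, and some admissible allocation is assumed to clear the market. A transfer between two investors shows that the equilibrium prices form an explicit nonempty box. Adding two first-order conditions then shows that the normalized price adjustment reaches an equilibrium or converges to one sub-linearly, provided its gains are square-summable but not summable. The proof uses no duality theorem and no subgradient theory. A separate argument replaces square-summability by the condition that the gains tend to zero, and bounds the price error.

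*Keywords*: Equilibrium pricing; short-sale constraints; tâtonnement; revealed preference.

## 1. Introduction

When investors disagree about payoffs and face limits on short sales, as in Jarrow (1980), equilibrium asset prices must usually be found numerically. Tong *et al.* (2017a) do so by moving the price vector a prescribed distance in the direction of excess demand. Their main theorem states that this process converges to an equilibrium at a sub-linear rate. It rests on two further theorems, which identify the equilibrium allocation, express the prices through Lagrangian multipliers, and give a condition for uniqueness. A companion paper (Tong *et al.*, 2017b) treats margin requirements, which we do not consider.

The original proof delegates its two hardest steps to general theory. Existence comes from strong duality with attainment of the dual optimum. The constraints need not have a strictly feasible point, so this calls for the multiplier theorem for polyhedral constraints. Convergence comes from recognizing excess demand as a subgradient of the dual function and citing the convergence of the normalized subgradient method (Bonnans *et al.*, 2006; see also Shor, 1985). The shortest analyses of that method known to us are those of Alber *et al.* (1998) and Li *et al.* (2023). They first bound the iterates, then bound the subgradients along them, and then return to the basic recursion to control the function values.

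In this paper, we prove all three theorems from the first-order condition of a single investor. At the allocation that maximizes total utility, nobody who can buy an asset values it more than somebody who can sell it. The equilibrium prices are exactly those lying between the two groups' valuations. This observation replaces both the multiplier theorem and the active-set calculation originally used for uniqueness. Next, adding the first-order conditions at two prices gives an inequality in which the algorithm's normalizing factor cancels. Convergence therefore needs no dual function, no subgradient formula and no bound on subgradients. The inequality implies the weak axiom of revealed preference at equilibrium, which Tong *et al.* (2017a) count among the assumptions that are hard to check or fail in their model.

The individual devices have earlier sources. The transfer argument is the one behind Gibbs' lemma in resource allocation (see Patriksson, 2008) and the two-threshold optimality test of Keerthi *et al.* (2001). Adding first-order conditions is the usual proof that the dual of a strongly concave program is smooth. Distance to equilibrium measures the progress of tâtonnement in Arrow *et al.* (1959) and Uzawa (1960). The summation that ends our convergence proof is the standard quasi-Fejér argument (see Alber *et al.*, 1998), and the reason that non-summable steps exclude a linear rate is also classical. Our contribution is to show that these few steps, all carried out below, suffice for the entire analysis.

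The box structure also gives a stronger result, which the main proof does not use. The prices converge for all non-summable gains that tend to zero, even if the equilibrium set is unbounded. For gains $a/(n+A)^\beta$ with $0<\beta\le1$, the error is $O(n^{-\beta})$, and this order cannot be improved.

Sections 2 and 3 recall the model and the algorithm. Section 4 contains the proofs, Sec. 5 gives two examples, and Sec. 6 concludes.

## 2. The Model

There are $K$ investors and $J$ risky assets, with price vector $P=(p_1,\dots,p_J)^\intercal\in\mathbb R^J$. A riskless asset costs $p_0>0$ and pays 1. Investor $k$ starts with $n_0^k$ riskless units and a risky portfolio $N^k$. We write $N=\sum_kN^k$ for the total supply.

Investor $k$ has risk aversion $\alpha^k>0$ and believes that the payoffs have mean $\mu^k$ and positive definite covariance matrix $\Sigma^k$. The risky portfolio $\Phi^k=(\phi_1^k,\dots,\phi_J^k)^\intercal$ must lie in $\Omega^k=\Omega_1^k\times\dots\times\Omega_J^k$. Each $\Omega_j^k$ is a nonempty closed convex subset of $\mathbb R$, that is, a closed interval, which may be unbounded or a single point. With

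$$u^k(x)=x^\intercal\mu^k-\frac{\alpha^k}{2}x^\intercal\Sigma^kx,$$

the investor's problem is

$$(O_1)\qquad \max_{\Phi^k\in\Omega^k,\ \phi_0^k\in\mathbb R}\ u^k(\Phi^k)+\phi_0^k\quad\text{subject to}\quad P^\intercal\Phi^k+p_0\phi_0^k=P^\intercal N^k+p_0n_0^k.$$

Let $\Omega=\Omega^1\times\dots\times\Omega^K$, and let $F=\{\Phi\in\Omega:\sum_k\Phi^k=N\}$ be the set of market-clearing allocations.

**Definition 2.1.** A vector $P$ is an *equilibrium price* if the risky portfolios that solve $(O_1)$ at $P$ form an allocation in $F$. The set of equilibrium prices is denoted by $E$.

We assume throughout that $F\neq\emptyset$, as is the case when the endowments are admissible. Without this assumption no equilibrium can exist. Tong *et al.* (2017a) make it implicitly when they take an optimal solution of the problem $(O_3)$ below.

## 3. The Algorithm

Eliminating $\phi_0^k$ reduces $(O_1)$ to

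$$(O_2)\qquad\max_{x\in\Omega^k}\ p_0u^k(x)-P^\intercal x.$$

The objective is strictly concave and tends to $-\infty$ as $\|x\|\to\infty$, so there is a unique solution $\Phi^k(P)$. Put $\Phi(P)=(\Phi^1(P),\dots,\Phi^K(P))$, and let $Z(P)=\sum_k\Phi^k(P)-N$ be the excess demand. Starting from any $P_0$, the algorithm computes

$$P_{n+1}=P_n+a_n\frac{Z(P_n)}{\|Z(P_n)\|},\tag{1}$$

where the norm is Euclidean and $a_n\in(0,1)$. The condition on the gains is

$$\sum_{n=0}^\infty a_n=\infty,\qquad\sum_{n=0}^\infty a_n^2<\infty.\tag{2}$$

In practice one stops when $\|Z(P_n)\|\le\varepsilon$. To study convergence, we stop only if $Z(P_n)=0$, in which case $P_n$ is an equilibrium price.

## 4. Convergence Analysis

The *valuations* of investor $k$ at a portfolio $x$ are the components of

$$v^k(x)=p_0\nabla u^k(x)=p_0\mu^k-H^kx,\qquad H^k=p_0\alpha^k\Sigma^k.$$

A portfolio $x\in\Omega^k$ equals $\Phi^k(P)$ if and only if

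$$\big(v_j^k(x)-p_j\big)(y-x_j)\le0\qquad\text{for all $j$ and all $y\in\Omega_j^k$}.\tag{3}$$

For necessity, move the single coordinate $x_j$ toward $y$. For sufficiency, sum over $j$ and note that the objective of $(O_2)$ lies below its tangent plane at $x$.

We say that the investor *can buy* asset $j$ if $x_j<\sup\Omega_j^k$, and *can sell* it if $x_j>\inf\Omega_j^k$. Thus (3) says that $p_j\ge v_j^k(x)$ if the investor can buy, and $p_j\le v_j^k(x)$ if the investor can sell.

Following Tong *et al.* (2017a), consider the aggregate problem

$$(O_3)\qquad\max_{\Phi\in F}\ W(\Phi),\qquad W(\Phi)=\sum_ku^k(\Phi^k).$$

Like $(O_2)$, it has a unique solution, which we denote by $\Phi^*=(\Phi^{1*},\dots,\Phi^{K*})$. Its Lagrangian is $L(\Phi,\lambda)=W(\Phi)+\lambda^\intercal(\sum_k\Phi^k-N)$, and its dual problem is to minimize $g(\lambda)=\max_{\Phi\in\Omega}L(\Phi,\lambda)$ over $\mathbb R^J$.

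**Theorem 4.1.** *A vector $P$ is an equilibrium price if and only if $\Phi(P)=\Phi^*$.*

**Proof.** Summing the objectives of $(O_2)$ shows that $\Phi(P)$ is the unique maximizer of $L(\cdot,-P/p_0)$ on $\Omega$. This function equals $W$ on $F$, so $\Phi(P)\in F$ implies $\Phi(P)=\Phi^*$. The converse holds because $\Phi^*\in F$. □

Define the highest bid and the lowest offer for asset $j$ at the allocation $\Phi^*$ by

$$b_j=\max\{v_j^k(\Phi^{k*}):k\text{ can buy }j\},\qquad s_j=\min\{v_j^k(\Phi^{k*}):k\text{ can sell }j\},$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

**Theorem 4.2.** *The equilibrium prices form the nonempty box*

$$E=\{P\in\mathbb R^J:b_j\le p_j\le s_j\text{ for all }j\}.\tag{4}$$

*They are exactly the vectors $-p_0\lambda^*$, where $\lambda^*$ solves the dual problem. If $\Omega_j^k=[0,\infty)$ and $N_j\ne0$ for all $j$ and $k$, the equilibrium price is unique.*

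**Proof.** Theorem 4.1 and (3) give (4). Suppose that $b_j>s_j$. Then some investor who can buy asset $j$ values it strictly more than another who can sell it. A small transfer from the second to the first stays in $F$ and increases $W$, contradicting the optimality of $\Phi^*$. Hence $b_j\le s_j$ for all $j$, and $E\ne\emptyset$.

Next, $g(\lambda)\ge L(\Phi^*,\lambda)=W(\Phi^*)$. Equality holds exactly when $\Phi(-p_0\lambda)=\Phi^*$, that is, when $-p_0\lambda\in E$. Since $E\neq\emptyset$, these $\lambda$ are the minimizers of $g$.

Under the last hypothesis, some investor holds a positive amount of asset $j$ at $\Phi^*$. That investor can both buy and sell it, so $s_j\le b_j$. Thus $E$ is a single point. □

We can now prove the main theorem. Tong *et al.* (2017a) do not define the term *sub-linear*. We use its usual meaning in terms of $n$th roots of the errors, and add an upper bound on the excess demand. Theorem 4.4 bounds the price error itself, and Example 2 discusses ratios of successive errors.

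**Theorem 4.3.** *Suppose that the gains satisfy* (2). *Unless the algorithm stops at an equilibrium, $P_n$ converges to some $P^*\in E$. The rate is sub-linear: the errors $e_n=\|P_n-P^*\|$ satisfy $\limsup_ne_n^{1/n}=1$. Moreover,*

$$\min_{i\le n}\|Z(P_i)\|=O\big(1/(a_0+\dots+a_n)\big).\tag{5}$$

**Proof.** Let $Q\in E$ and $P\in\mathbb R^J$, and put $D=\Phi(P)-\Phi^*\in\mathbb R^{KJ}$. Apply (3) at the price $P$ with $y=\phi_j^{k*}$, and at the price $Q$ with $y=\phi_j^k(P)$. Adding the two inequalities gives

$$(q_j-p_j)D_j^k\ge(H^kD^k)_jD_j^k.\tag{6}$$

Let $m>0$ be the smallest eigenvalue of any $H^k$, and put $c=m/\sqrt K$. Since $Z(P)=\sum_kD^k$, we have $\|Z(P)\|\le\sqrt K\|D\|$. Summing (6) over $j$ and $k$ therefore yields

$$(Q-P)^\intercal Z(P)\ge m\|D\|^2\ge c\|D\|\,\|Z(P)\|.\tag{7}$$

Write $D_n=\Phi(P_n)-\Phi^*$. By (1) and (7), for every $Q\in E$,

$$\|P_{n+1}-Q\|^2\le\|P_n-Q\|^2-2ca_n\|D_n\|+a_n^2.\tag{8}$$

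Summing (8) shows that $\{P_n\}$ is bounded and that $\sum_na_n\|D_n\|<\infty$. The latter gives (5).

Since $\sum_na_n=\infty$, there is a subsequence along which $D_n\to0$ and $P_n$ tends to some $P^*$. Passing to the limit in (3) gives $\Phi(P^*)=\Phi^*$, so $P^*\in E$. Now sum (8) with $Q=P^*$ to obtain

$$\sup_{i\ge n}e_i^2\le e_n^2+\sum_{i\ge n}a_i^2.$$

The right side tends to zero along the subsequence. Hence $P_n\to P^*$.

Finally, $e_n+e_{n+1}\ge\|P_{n+1}-P_n\|=a_n$, so $\sum_ne_n=\infty$. As $e_n\to0$, the root test gives $\limsup_ne_n^{1/n}=1$. □

This completes the proof of the three theorems of Tong *et al.* (2017a). The next result goes beyond them. Its proof combines an angle condition of the kind used by Goffin (1977) with the coordinatewise information in (6).

**Theorem 4.4.** *Replace* (2) *by the conditions $a_n\to0$ and $\sum_na_n=\infty$, and put $\bar a_l=\sup_{i\ge l}a_i$. Unless the algorithm stops at an equilibrium, $P_n$ converges to some $P^*\in E$, and there is a constant $C$, depending on the market, $P_0$ and the gains, such that*

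$$e_n\le C\bar a_l\qquad\text{whenever}\qquad a_l+\dots+a_{n-1}\ge C.\tag{9}$$

*If $a_n=a/(n+A)^\beta$ with $a,A>0$ and $0<\beta\le1$, then $\max\{e_n,e_{n+1}\}=\Theta(n^{-\beta})$.*

**Proof.** Inequalities (6)–(8) do not depend on (2). Let $Q_n$ be the point of $E$ nearest to $P_n$, and put $d_n=\|P_n-Q_n\|$. Let $M$ be the largest eigenvalue of any $H^k$. Choose $\delta>0$ smaller than every positive distance from a holding $\phi_j^{k*}$ to an endpoint of $\Omega_j^k$. We first show that

$$\min\{\delta,d_n/M\}\le\|D_n\|\le d_n/c.\tag{10}$$

The upper bound follows from (7) and the Cauchy–Schwarz inequality. For the lower bound, suppose that $\|D_n\|<\delta$. Anyone who can buy an asset at $\Phi^*$ can then still buy it at $\Phi(P_n)$. If $p_{n,j}<b_j$, applying (3) to a highest bidder $k$ gives $b_j-p_{n,j}\le(H^kD_n^k)_j$. The case $p_{n,j}>s_j$ is symmetric. By (4), $d_n^2\le\sum_k\|H^kD_n^k\|^2\le M^2\|D_n\|^2$, which proves (10).

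Next we bound $d_n$. Always $d_{n+1}\le d_n+a_n$. For large $n$, (10) and (8) with $Q=Q_n$ show that $d_{n+1}\le d_n$ whenever $d_n\ge1$. Hence $R=\sup_nd_n$ is finite. With $\gamma=c\min\{\delta/R,1/M\}\le1$, the same two inequalities give

$$d_{n+1}^2\le d_n^2-2\gamma a_nd_n+a_n^2.$$

If $a_n\le\gamma d_n$, this implies $d_{n+1}\le d_n-\gamma a_n/2$. Otherwise $d_{n+1}\le d_n+a_n\le2a_n/\gamma$. By induction,

$$d_i\le\max\Big\{R-\frac\gamma2(a_l+\dots+a_{i-1}),\ \frac{2\bar a_l}{\gamma}\Big\}\qquad(i\ge l).$$

Given $l$, take any $n$ with $a_l+\dots+a_{n-1}\ge2R/\gamma$. Then $d_i\le2\bar a_l/\gamma$ for all $i\ge n$.

It remains to rule out drift along $E$. Fix $Q\in E$. If price $j$ rises at step $i$, then $(D_i^k)_j>0$ for some $k$, and (6) gives $p_{i,j}\le q_j+M\|D_i\|$. If it falls, then likewise $p_{i,j}\ge q_j-M\|D_i\|$. In every case,

$$|p_{i+1,j}-q_j|\le\max\{|p_{i,j}-q_j|,\ M\|D_i\|+a_i\}.$$

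Take $Q=Q_n$ and $B=1+2M/(c\gamma)$. By (10) and induction, $|p_{i,j}-q_j|\le B\bar a_l$ for all $i\ge n$ and all $j$. The set $\{P_i:i\ge n\}$ thus has diameter at most $2\sqrt JB\bar a_l$. Since $\bar a_l\to0$, the sequence is Cauchy, and its limit lies in $E$ because $d_i\to0$. We obtain (9) with $C=\max\{2R/\gamma,\,2\sqrt JB\}$.

For the last assertion, choose $\theta\in(0,1)$ with $a\log(1/\theta)>C$, and put $l=\lfloor\theta n\rfloor$. For large $n$,

$$\sum_{i=l}^{n-1}a_i\ge\sum_{i=l}^{n-1}\frac a{i+A}>C,$$

so $e_n\le Ca_l=O(n^{-\beta})$. The lower bound follows from $e_n+e_{n+1}\ge a_n$. □

## 5. Numerical Examples

**Example 1.** Condition (3) certifies an equilibrium by hand. In Example 2 of Tong *et al.* (2017a), written in our normalization, $p_0=10/11$, $N=(1,1,1,1)^\intercal$, $\alpha^k=1$ and $\Sigma^k=\mathbf 1\mathbf 1^\intercal+\operatorname{diag}(w^k)$. Table 1 lists the remaining data, a market-clearing allocation, and the valuations at that allocation.

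Table 1. Exact holdings and valuations.

| $k$ | $\mu^k$ | $w^k$ | $7\Phi^k$ | $7v^k(\Phi^k)/p_0$ |
|---|---|---|---|---|
| 1 | $(3,4,1,4)$ | $(0,1,2,2)$ | $(6,6,0,3)$ | $(6,7,-8,7)$ |
| 2 | $(1,2,3,3)$ | $(2,1,0,2)$ | $(0,1,1,4)$ | $(1,7,15,7)$ |
| 3 | $(2,1,4,2)$ | $(1,2,1,0)$ | $(1,0,6,0)$ | $(6,0,15,7)$ |

Each asset is held only by investors who value it most. When short sales are prohibited, (3) therefore holds at

$$P^*=\tfrac{10}{77}(6,7,15,7)^\intercal\approx(0.779,\,0.909,\,1.948,\,0.909)^\intercal.$$

This price is unique by Theorem 4.2, and it agrees with the one computed in that paper.

**Example 2.** Tong *et al.* (2017a) illustrate the sub-linear rate with an experiment in which $e_{n+1}/e_n$ approaches 1. By Theorem 4.3, this ratio can have no other limit. Under (2) alone, however, it need not converge.

Take $K=J=1$, $\Omega=\mathbb R$, $\mu^1=2$ and $p_0=\alpha^1=\Sigma^1=N=1$, so that $Z(P)=1-P$. Put

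$$t_n=\frac{2+(-1)^n}{n+5},\qquad a_n=t_n+t_{n+1},\qquad P_0=1+t_0.$$

Then $4/(n+6)\le a_n\le4/(n+5)$, so (2) holds. Iteration (1) gives $P_n=1+(-1)^nt_n$, and $e_{n+1}/e_n$ has the two limit points $1/3$ and $3$. The rate statement therefore cannot be read as $e_{n+1}/e_n\to1$ in general.

## 6. Conclusion

In a feasible mean–variance market with positive definite covariances and interval constraints, one first-order condition supports the whole analysis. At the aggregate optimum it describes all equilibrium prices, and compared at two prices it gives convergence of the algorithm under (2). The transfer argument depends on the constraints being imposed asset by asset. Constraints that couple different assets would require another existence argument.
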